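# When Do Local Minimizers of Sampled MPCC Problems Converge Only to True Solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local minimizers of the sample average approximation (SAA) of a stochastic program with complementarity constraints (SMPCC) can accumulate at points with feasible descent directions, even under SMPCC-LICQ. We study the points to which they can converge. Let the integrands be smooth and the noise in the objective gradient be nondegenerate. Under SMPCC-LICQ, limits are almost surely strongly stationary if the expectations are analytic and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. If the Hessian is nonsingular on finitely many further subspaces, analyticity is not needed and the limits are exactly the local minimizers. No strict complementarity is assumed. Conversely, take any smooth constraint system that satisfies A-type SMPCC-NNAMCQ but not SMPCC-LICQ at a point. For a suitable objective and sampling, the point has a descent direction, yet SAA has local minimizers arbitrarily near it with probability tending to one. Thus, for affine constraints satisfying A-type SMPCC-NNAMCQ and strongly convex objectives, SMPCC-LICQ is necessary and sufficient to exclude such limits.

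**Key Words:** Stochastic programs with complementarity constraints, Strong stationarity, A-stationarity, Sample average approximation, Spurious local minimizers, Consistency.

## 1 Introduction

The subject of this article is the one stage problem

$$\min_{x\in\mathbb R^n}\ E[f(x,\xi)]\quad\text{subject to}\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge 0, \tag{1.1}$$

where $G$ and $H$ take values in $\mathbb R^l$. We write $\bar f,\bar G,\bar H$ for the expectations. The SAA problem replaces them by the averages $f_N,G_N,H_N$ over the first $N$ terms of an i.i.d. sample.

Robinson [9] analysed this method for general stochastic programs, and Birbil, Gürkan and Listes [1] applied it to complementarity constraints. Shapiro [12] studied local minimizers of sampled problems near a true minimizer. Our concern is with points that are not true minimizers.

Under SMPCC-LICQ, strong stationarity is the multiplier condition that rules out first order descent [10]. Sur [13] showed that it need not pass to the limit along SAA. In [14] he proved that C- and A-stationarity do pass to the limit, under weaker constraint qualifications. That article raises two questions. Are the weaker concepts significant when SMPCC-LICQ fails? Is SAA an efficient method when SMPCC-LICQ holds?

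The usual way to obtain strongly stationary limits is to assume that the biactive multipliers are nonzero, as in [11]. This excludes the troublesome points by hypothesis. Certain algorithms avoid such points by design [7, 4]. Stochastic approximation avoids unstable points by means of its noise, as proved by Pemantle [6] and extended to nonsmooth problems in [3]. Our positive results are in that spirit, but they concern all local minimizers of the unmodified SAA problem, however they are computed.

For $\delta>0$, let $\pi_N(\delta)$ be the probability that the SAA problem has a local minimizer at distance less than $\delta$ from $x^*$. We call $x^*$ **persistent** if $\pi_N(\delta)\to1$ for every $\delta>0$. For $C^3$ integrands with square integrable norms and nondegenerate gradient noise, we prove the following.

1. Under SMPCC-LICQ, with analytic expectations and the Hessian condition (H0) below, persistent points are strongly stationary (Theorem 3.1).
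2. Under SMPCC-LICQ and the stronger Hessian condition (H1), we compute $\lim_N\pi_N(\delta)$. It equals one if and only if $x^*$ is a local minimizer (Theorem 3.2).
3. Whenever A-type SMPCC-NNAMCQ holds and SMPCC-LICQ fails, some objective and sampling make $x^*$ persistent although it has a descent direction (Theorem 4.1).

The first two results give almost sure statements about convergent sequences (Corollary 3.1). They do not exclude spurious cluster points, so they are compatible with [13].

Section 2 contains the definitions and three examples. Section 3 proves the consistency results, Section 4 proves the converse, and Section 5 concludes.

## 2 Stationarity Concepts and Constraint Qualifications

Fix a feasible point $x^*$. Let $\alpha$, $\beta$, $\gamma$ be the sets of $i$ for which, at $x^*$, only $\bar G_i$ vanishes, both $\bar G_i$ and $\bar H_i$ vanish, and only $\bar H_i$ vanishes. Collect the active constraints as

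$$e=(\bar G_\alpha,\bar H_\gamma),\qquad g=(g_j)_{j\in I}=(\bar G_\beta,\bar H_\beta),\qquad a=(e,g).$$

The set $I$ is divided into $|\beta|$ *pairs*, each with a $G$-index and an $H$-index. A set $J\subset I$ is *admissible* if it contains at most one index of each pair. Let $K$ be the cone of nonnegative vectors in $\mathbb R^I$ with admissible support. Near $x^*$, the feasible set is $\{e=0,\ g\in K\}$.

**Definition 2.1.** The point $x^*$ is *weakly stationary* if $L=\bar f-\lambda\cdot e-c\cdot g$ satisfies $\nabla L(x^*)=0$ for some $(\lambda,c)$. A vector in $\mathbb R^I$ is of *C-type* if the product of its two entries in each pair is nonnegative. It is of *A-type* if each pair has a nonnegative entry. The point is *C-*, *A-* or *strongly stationary* if $c$ can be chosen of C-type, of A-type or nonnegative, respectively. It is *B-stationary* if

$$\nabla\bar f(x^*)\cdot h\ge0\quad\text{whenever}\quad De(x^*)h=0,\quad Dg(x^*)h\in K.$$

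**Definition 2.2.** A *dependency* is a vector $(\nu,\mu)$ with $\nu^TDe(x^*)+\mu^TDg(x^*)=0$. *SMPCC-LICQ* holds if there is no nonzero dependency. *A-type* (*C-type*) *SMPCC-NNAMCQ* holds if there is no nonzero dependency with $\mu$ of A-type (C-type).

Under SMPCC-LICQ the multipliers are unique, and B-stationarity is the same as strong stationarity.

**Definition 2.3.** At a weakly stationary point put $I_0=\{j\in I:c_j=0\}$ and

$$T_J=\{h: De(x^*)h=0,\ \nabla g_j(x^*)\cdot h=0\ \text{ for } j\in I\setminus J\}.$$

Condition **(H0)** holds if the bilinear form $\nabla^2L(x^*)$ is nonsingular on $T_\emptyset$. Condition **(H1)** holds if it is nonsingular on $T_J$ for every admissible $J\subset I_0$, including $J=\emptyset$. Both conditions are taken to hold at points that are not weakly stationary.

Both conditions allow zero multipliers and indefinite Hessians. Both hold if $\nabla^2L(x^*)$ is positive definite, and (H0) is void if the active gradients span $\mathbb R^n$.

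In the examples all noise components are independent standard normal variables, and a hat denotes a sample mean. The first example shows what one dependency can do.

**Example 2.1.** For $x\in\mathbb R^5$ let

$$G=(x_1,x_3,x_5),\qquad H=(x_2,\ x_4,\ x_5+x_3+x_4-x_1-x_2+\eta),$$
$$f=2(x_1+x_3)-(x_2+x_4)+3(\bar G_3+\bar H_3)+\zeta\cdot x.$$

The dependencies at $x^*=0$ are the multiples of $((1,1),(-1,-1),(-1,1))$. So both types of SMPCC-NNAMCQ hold. The feasible ray generated by $(0,1,0,1,0)$ is a ray of descent.

Put $t=\hat\eta$ and $s=x_1+x_2-x_3-x_4-t$. At SAA feasible points, $\bar G_3+\bar H_3=|s|-t$. If $t>0$, then at SAA feasible points near $(t,0,0,0,0)$ we have $x_2=0$ and

$$\bar f=-t+4x_3+x_4+2s+3|s|.$$

If $t<0$, then at those near $(0,0,-t,0,0)$ we have $x_4=0$ and

$$\bar f=-5t+4x_1+x_2-2s+3|s|.$$

In both cases $\bar f$ grows linearly away from the indicated point, at a rate independent of $t$. Since $\hat\zeta\to0$, these points are almost surely local minimizers of the SAA problems for all large $N$. They converge to $x^*$.

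The next example shows that SMPCC-LICQ alone does not exclude persistence.

**Example 2.2.** Minimize the expectation of $-x_1+(x_2-x_3^2)^2+x_3^4-\xi\cdot x$ subject to $0\le x_1\perp x_2\ge0$. The origin satisfies SMPCC-LICQ, violates (H0), and is not strongly stationary.

A minimizer of $f_N$ on the plane $x_1=0$ satisfies

$$x_2=x_3^2+\hat\xi_2/2,\qquad 4x_3^3-2\hat\xi_2x_3=\hat\xi_3.$$

Hence $N^{1/6}x_3$ converges in distribution to $(Z/4)^{1/3}$, with $Z$ standard normal. With probability tending to one, $x_2>0$, and then the point is a local minimizer of the SAA problem. So the origin is persistent.

A point that is not persistent may still be very hard to expose.

**Example 2.3.** Let the constraints be $0\le u_j\perp v_j\ge0$ for $j=0,\dots,m$. With all sums over $j=1,\dots,m$, let

$$f=-v_0+\sum v_j+\tfrac12|v|^2+\tfrac12\Big(u_0-m^{-1/2}\sum u_j\Big)^2+\tfrac12\sum u_j^2-\xi\cdot u-\zeta\cdot v.$$

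The Hessian is positive definite with condition number below $7$. The origin satisfies SMPCC-LICQ and has a descent direction.

Set $v=0$, $u_j=(\hat\xi_j+\hat\xi_0/\sqrt m)^+$ for $j\ge1$, and $u_0=\hat\xi_0+m^{-1/2}\sum u_j$. This is an SAA local minimizer whenever $u_0>0$ and $|\hat\zeta|<1$. With $Z=\sqrt N\hat\xi$,

$$\sqrt N\,u_0\ge m^{-1/2}\sum Z_j^+-2|Z_0|.$$

The right side is $\sqrt5$-Lipschitz in $Z$ and has mean $(\sqrt m-4)/\sqrt{2\pi}$. For $m\ge16$ and every $\delta>0$, Gaussian concentration gives

$$\liminf_N\pi_N(\delta)\ge1-\exp\big(-(\sqrt m-4)^2/(20\pi)\big).$$

## 3 Consistency of the SAA Estimators

We work on a complete probability space and make the following assumption at $x^*$.

**Assumption 3.1.**

a) On a closed ball $U$ centred at $x^*$, the integrands are measurable in $\xi$ and $C^3$ in $x$, and $E\|(f,G,H)(\cdot,\xi)\|^2_{C^3(U)}<\infty$.

b) For no $v\ne0$ is $v\cdot\nabla f(x^*,\xi)$ almost surely equal to an affine function of $(G,H,DG,DH)(x^*,\xi)$.

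For deterministic constraints, b) says that $\nabla f(x^*,\xi)$ has nonsingular covariance.

Let $\Delta_N=(f_N,G_N,H_N)-(\bar f,\bar G,\bar H)$. By a), the partial derivatives of order at most two are Lipschitz in $x$ with square integrable constants. Such families are Glivenko–Cantelli and Donsker [15, Example 19.7]. Hence $\|\Delta_N\|_{C^2(U)}$ tends to zero almost surely and is $O_p(N^{-1/2})$.

**Lemma 3.1.** If $\limsup_N\pi_N(\delta)<1$, then almost surely there are infinitely many $N$ for which the SAA problem has no local minimizer within $\delta$ of $x^*$.

*Proof.* The event has positive probability by Fatou's lemma. It is invariant under finite permutations of the sample, so the Hewitt–Savage zero-one law applies. ∎

We next move all the randomness into the objective.

**Local coordinates.** Under SMPCC-LICQ, choose $W$ so that $\Psi(x)=(e(x),g(x),W(x-x^*))$ is a local diffeomorphism. Define $\Psi_N$ in the same way from the sample averages. For $u=(y,w)\in\mathbb R^I\times\mathbb R^s$ put

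$$X(u)=\Psi^{-1}(0,u),\quad X_N(u)=\Psi_N^{-1}(0,u),\quad \varphi=\bar f\circ X,\quad \varphi_N=f_N\circ X_N.$$

When $\Delta_N$ is small, these maps are defined on a fixed ball about $0$. Near $x^*$, the true and the SAA problems become the minimization of $\varphi$ and $\varphi_N$ over the same cone $(K\cap V)\times\mathbb R^s$, where $V=\mathbb R^I$.

The same holds, with no constraint qualification, if $G$ and $H$ are deterministic and affine. In that case take $V=Dg(\ker De)$. Let $X_N=X$ be an affine parametrization of $\{e=0\}$ by $V\times\mathbb R^s$ with $X(0)=x^*$ and $g(X(y,w))=y$.

Since the expectations are $C^3$, the inverse function theorem gives $\|\varphi_N-\varphi\|_{C^2}=O(\|\Delta_N\|_{C^2})$. Expanding $\nabla\varphi_N(0)=DX_N(0)^T\nabla f_N(X_N(0))$ gives

$$\nabla\varphi_N(0)-\nabla\varphi(0)=DX(0)^T\nabla(f_N-\bar f)(x^*)+\ell_N+O(\|\Delta_N\|_{C^2}^2).$$

Here $\ell_N$ is a fixed linear function of the sampling errors in $(G,H,DG,DH)(x^*)$. As $DX(0)$ is injective, Assumption 3.1 and the central limit theorem yield

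$$\varphi_N=\varphi+N^{-1/2}\psi_N,\qquad \|\psi_N\|_{C^2}=O_p(1),\qquad \nabla\psi_N(0)\Rightarrow Z, \tag{3.1}$$

where $Z$ is a centred Gaussian vector with nonsingular covariance.

If $x^*$ is not weakly stationary, then $\nabla_w\varphi(0)\neq0$. In that case $x^*$ is not a local minimizer and $\pi_N(\delta)\to0$ for small $\delta$, so both theorems below hold.

Otherwise $\nabla\varphi(0)\cdot(y,w)=c\cdot y$ and $\nabla^2\varphi(0)=DX(0)^T\nabla^2L(x^*)DX(0)$. Under (H0) the $w$-block $Q$ of this Hessian is nonsingular. Adding a linear function of $y$ to $w$ preserves the feasible cone, so we may assume

$$\nabla^2\varphi(0)=\begin{pmatrix}M&0\\0&Q\end{pmatrix}. \tag{3.2}$$

**Theorem 3.1.** Let Assumption 3.1 and (H0) hold at a feasible point $x^*$, and let $\bar f,\bar G,\bar H$ be real analytic near $x^*$. Suppose that SMPCC-LICQ holds, or that $G$ and $H$ are deterministic and affine. If $x^*$ is not B-stationary, then $\limsup_N\pi_N(\delta)<1$ for some $\delta>0$.

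*Proof.* Let $p^0\in V\times\{0\}$ represent the functional $(y,w)\mapsto3\sum_jy_j$. Then

$$p\cdot(y,0)\ge|y|\qquad\text{if }|p-p^0|\le2,\ y\in V,\ y\ge0. \tag{3.3}$$

We make the following claim. For every $R$ there is $r>0$ such that $\varphi+\varepsilon\psi$ has no local minimizer on the cone with $|u|<r$, provided

$$0<\varepsilon<r,\qquad\|\psi\|_{C^2}\le R,\qquad|\nabla\psi(0)-p^0|<1.$$

The claim proves the theorem. Indeed, $P(|Z-p^0|<1)>0$, and by (3.1) we can choose $R$ so that $\limsup_NP(\|\psi_N\|_{C^2}>R)$ is smaller than this number.

Suppose the claim fails. Then there are such $\psi_k$, numbers $\varepsilon_k\downarrow0$ and local minimizers $u_k=(y_k,w_k)\to0$. We may assume that all $y_k$ have the same support $J$. A descent direction of $\varphi$ at $0$ is feasible at every point $(0,w)$, and it remains a descent direction after a small perturbation. Hence $J\ne\emptyset$.

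Let $\mathcal E=\{(y,w):y\in V,\ y_j=0\text{ for }j\notin J\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and let $A(u)$ be the Hessian of $\varphi|_{\mathcal E}$. Consider the set $\Sigma$ of triples $(u,\varepsilon,p)$ with $u\in\mathcal E$ and

$$y_J>0,\quad\varepsilon>0,\quad|p-p^0|\le2,\quad\Pi(\nabla\varphi(u)+\varepsilon p)=0,\quad A(u)+R\varepsilon\,\mathrm{Id}\succeq0.$$

This set is semianalytic near $u=0$. All points of $\mathcal E$ near $u_k$ are feasible. So the first and second order necessary conditions give $(u_k,\varepsilon_k,\nabla\psi_k(u_k))\in\Sigma$ for large $k$.

By the curve selection lemma [5], each point in the closure of a semianalytic set is the starting point of a real analytic arc that lies in the set for $t>0$. We obtain such an arc $(u(t),\varepsilon(t),p(t))$ with $u(0)=0$ and $\varepsilon(0)=0$. For small $t>0$, analyticity gives

$$y_J'>0,\qquad\varepsilon'>0,\qquad\varepsilon=o(\varepsilon').$$

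Differentiating the stationarity equation gives $Au'=-\Pi(\varepsilon'p+\varepsilon p')$.

Put $v=(y',-A_{ww}^{-1}A_{wy}y')\in\mathcal E$. By (3.2), $v=(y',o(|y'|))$. The $w$-component of $Av$ vanishes, and $u'-v$ has only a $w$-component. Therefore, by (3.3),

$$v\cdot Av=v\cdot Au'=-\varepsilon'\big(p\cdot(y',0)+o(|y'|)\big)\le-\tfrac12\varepsilon'|y'|.$$

On the other hand, $v\cdot Av\ge-R\varepsilon|v|^2$. Since $y'$ is bounded, $\varepsilon|v|^2=o(\varepsilon'|y'|)$. This is a contradiction. ∎

Under (H1) we can compute the limiting probability, and second order descent directions are detected as well.

For admissible $J$, let $J'$ be the set of indices whose pair does not meet $J$. Let $\mathcal J$ consist of the admissible sets $J\subset I_0$ with $M_{JJ}\succ0$ and $c_{J'}\ge0$, where the first condition is void for $J=\emptyset$. Let $\mathcal P$ be the set of $p\in\mathbb R^I\times\mathbb R^s$ for which there are $J\in\mathcal J$ and $y\ge0$, supported in $J$, with

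$$(My)_j+p_j=0\quad(j\in J),\qquad (My)_j+p_j\ge0\quad(j\in I_0\cap J'). \tag{3.4}$$

If $x^*$ is not weakly stationary, or if $Q$ has a negative eigenvalue, put $\mathcal P=\emptyset$.

**Theorem 3.2.** Let Assumption 3.1, SMPCC-LICQ and (H1) hold at a feasible point $x^*$. For all sufficiently small $\delta>0$,

$$\lim_N\pi_N(\delta)=P(Z\in\mathcal P).$$

This limit equals one if and only if $x^*$ is a local minimizer of (1.1). In that case there are, almost surely, SAA local minimizers converging to $x^*$.

*Proof.* If $Q$ has a negative eigenvalue, then neither $\varphi$ nor any $C^2$-close function has a local minimizer near $0$. So assume $Q\succ0$. By (H1), $M_{JJ}$ is nonsingular for every admissible $J\subset I_0$.

In (3.4) we have $y_J=-M_{JJ}^{-1}p_J$. Hence $\mathcal P$ is a finite union of closed polyhedral cones, each defined by nonzero linear forms. Call $p$ *generic* if none of these forms vanishes at $p$.

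Choose a neighbourhood $\mathcal O$ of $0$ and $\theta>0$ with two properties. First, $|\partial_j\varphi|\ge\theta$ on $\mathcal O$ for $j\in I\setminus I_0$. Second, $|\nabla_{J,w}\varphi(u)|\ge\theta|u|$ whenever $u\in\mathcal O$ and $y$ is supported in an admissible $J\subset I_0$. Let $\varepsilon_k\downarrow0$, let $\psi_k$ be bounded in $C^2$, and let $\nabla\psi_k(0)\to p$.

Suppose that $\varphi+\varepsilon_k\psi_k$ has a local minimizer $u_k\in\mathcal O$ for infinitely many $k$. Along a subsequence the support $J$ of $y_k$ is constant. Stationarity in $(y_J,w)$ gives $J\subset I_0$ and $u_k=O(\varepsilon_k)$. The second order necessary condition gives $M_{JJ}\succeq0$, hence $M_{JJ}\succ0$. The partial derivatives indexed by $J'$ are nonnegative at $u_k$. Passing to the limit, we find that $J\in\mathcal J$ and that any cluster point of $y_k/\varepsilon_k$ solves (3.4). Thus $p\in\mathcal P$.

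Conversely, let $p\in\mathcal P$ be generic, with solution $(J,y)$. On the subspace with coordinates $(y_J,w)$, the function $\varphi+\varepsilon_k\psi_k$ is uniformly strongly convex near $0$. It has a minimizer there of size $O(\varepsilon_k)$, whose $y$-component is $\varepsilon_ky+o(\varepsilon_k)$. By genericity, for large $k$ its coordinates in $J$ are positive, and so are its partial derivatives indexed by $J'$. The partners of the indices in $J$ vanish at all nearby feasible points. So it is a local minimizer on the cone.

By sequential compactness, these conclusions hold uniformly for $\|\psi\|_{C^2}\le R$ and for $\nabla\psi(0)$ in a compact set of generic vectors. Since $Z$ is almost surely generic, (3.1) gives the stated limit. As $\mathcal P$ is closed, the limit is less than one as soon as some $p$ lies outside $\mathcal P$. There are three cases.

*Case 1: some $c_j$ is negative.* Then $x^*$ is not a local minimizer. Take $p_j=1$ for all $j\in I$. A solution of (3.4) has $y^TMy=-\sum_jy_j$, so $y=0$. The equations then force $J=\emptyset$. But $\emptyset\notin\mathcal J$, so $p\notin\mathcal P$.

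*Case 2: $c\ge0$, and $y^TMy\le0$ for some nonzero $y\in K$ supported in $I_0$.* Let $S$ be a minimal support of such a vector; this device comes from the theory of copositive matrices [2]. Minimize $y^TMy$ over the unit simplex on $S$. By minimality of $S$, a minimizer $d$ is positive on $S$. Hence $M_{SS}d_S=\kappa\mathbf 1$ with $\kappa=d^TMd\le0$. Since $M_{SS}$ is nonsingular, $\kappa<0$. Thus $x^*$ is not a local minimizer.

Take $p_j=-1$ on $S$ and $p_j=\Lambda>0$ on $I\setminus S$. A solution of (3.4) satisfies $y^TMy\le\sum_{j\in S}y_j$. As $\mathcal J$ is finite, $|y|$ is bounded independently of $\Lambda$. For large $\Lambda$, the equations in (3.4) therefore force $J\subset S$. Since $S$ is admissible, $S\setminus J\subset I_0\cap J'$. Hence

$$0\le\sum_{j\in S}d_j\big((My)_j+p_j\big)=\kappa\sum_jy_j-1<0.$$

This contradiction shows that $p\notin\mathcal P$.

*Case 3: $c\ge0$, and $y^TMy>0$ for all nonzero $y\in K$ supported in $I_0$.* The second order sufficient condition holds on each of the finitely many convex pieces of $K\times\mathbb R^s$. So $0$ is a strict local minimizer. Almost surely $\varphi_N\to\varphi$ uniformly, and the minimizers of $\varphi_N$ over a small closed ball in the cone tend to $0$. They are local minimizers for large $N$, and the limit of $\pi_N(\delta)$ is one. ∎

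**Corollary 3.1.** Let Assumption 3.1 a) hold on every ball, and let the hypotheses of Theorem 3.1 hold at every feasible point. Then, almost surely, every convergent sequence $(x^N)_{N\ge N_0}$ of SAA local minimizers has a B-stationary limit. Under SMPCC-LICQ the limit is strongly stationary. If the hypotheses of Theorem 3.2 hold instead, then almost surely the limits of such sequences are exactly the local minimizers of (1.1).

*Proof.* Each point to be excluded lies in an open ball which, almost surely, contains no SAA local minimizer for infinitely many $N$. For feasible points this follows from the theorems and Lemma 3.1. For infeasible points it follows from uniform convergence of the constraints. Countably many of these balls cover all points to be excluded. In the setting of Theorem 3.2, the local minimizers are strict, hence countable, and each of them is almost surely a limit. ∎

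**Remark 1.** Example 2.2 shows that (H0) cannot be removed from Theorem 3.1. Assumption 3.1 b) cannot be removed either: in Example 2.3 with $m=2$, $\xi_0=0$ and $\xi_2=-\xi_1$, we get $u_0=|\hat\xi_1|/\sqrt2>0$ almost surely. Nor can analyticity be replaced by smoothness: the function $-x_1+e^{-1/x_2^2}\sin(1/x_2)$ has strict local minimizers on $0\le x_1\perp x_2\ge0$ that accumulate at the origin.

## 4 Inconsistency in Absence of SMPCC-LICQ

We now show that spurious persistence occurs for every constraint system that satisfies A-type SMPCC-NNAMCQ and violates SMPCC-LICQ. Take $x^*=0$. Let $\mathcal M\subset\mathbb R^I$ be the space of $\mu$-components of dependencies, and put

$$V=\mathcal M^\perp=Dg(0)(\ker De(0)).$$

Call $J\subset I$ *spanning* if the only $\mu\in\mathcal M$ with $\mu_J\le0$ is zero. By Farkas' lemma this means $\mathbb R^J_++V=\mathbb R^I$.

**Lemma 4.1.** Let A-type SMPCC-NNAMCQ hold and SMPCC-LICQ fail. Then there are pairs $m^+,m^-$ (possibly equal), an admissible set $\tau$ disjoint from them, vectors $\mu^\pm\in\mathcal M$ and a vector $b\in\mathbb R^I$ such that:

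i) The sets $S_G$ and $S_H$, obtained by adding to $\tau$ the $G$-indices, respectively the $H$-indices, of $m^+$ and $m^-$, are spanning.

ii) $\mu^\pm\cdot b=\pm1$ and $\mu^\pm_\tau\le0$.

iii) If $m^+\ne m^-$, then $\mu^\pm$ is negative on both indices of $m^\mp$.

*Proof.* A dependency with $\mu=0$ is of A-type and therefore zero. Since SMPCC-LICQ fails, $\mathcal M\neq\{0\}$. If $0\ne\mu\in\mathcal M$, then $-\mu$ is not of A-type, so $\mu$ is positive on both indices of some pair.

Choose a minimal family $\mathcal B$ of pairs such that every nonzero $\mu\in\mathcal M$ is positive on some member of $\mathcal B$. Fix $m\in\mathcal B$. By minimality, some nonzero $\mu^0\in\mathcal M$ has a nonpositive entry in each pair of $\mathcal B\setminus\{m\}$. Let $\tau_1$ contain one such index from each of these pairs. The cone

$$O=\{\mu\in\mathcal M:\mu_{\tau_1}\le0\}$$

contains $\mu^0$, and all its nonzero elements are positive on $m$.

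*Case 1: $O$ contains linearly independent vectors $\mu^+$ and $\mu^-$.* Take $m^+=m^-=m$ and $\tau=\tau_1$, and choose $b$ with $\mu^\pm\cdot b=\pm1$. Then i)–iii) hold.

*Case 2: $O$ is the ray generated by $\mu^0$.* Take $\tau=\{j\in\tau_1:\mu^0_j=0\}$, $m^+=m$ and $\mu^\pm=\pm\mu^0$. Let $m^-$ be a pair on which $\mu^0$ is negative, and choose $b$ with $\mu^0\cdot b=1$. Then $\tau$ is disjoint from $m^\pm$, and ii) and iii) hold.

Suppose $\mu\in\mathcal M$ and $\mu_\tau\le0$. Then $\mu^0+\varepsilon\mu\in O$ for small $\varepsilon>0$, so $\mu$ is a multiple of $\mu^0$. If $\mu$ is also nonpositive at an index of $m^+$ and at an index of $m^-$, it is zero. This proves i). ∎

Write $a(x^*,\xi)$ for the random vector of active constraint values at $x^*$. Its mean is zero.

**Theorem 4.1.** Let $\bar G,\bar H$ be $C^3$. Suppose that A-type SMPCC-NNAMCQ holds and SMPCC-LICQ fails at a feasible point $x^*$. Put $\mathcal R=\operatorname{range}Da(x^*)$. There are a $C^3$ objective $\bar f$ with $\nabla^2\bar f(x^*)\succ0$, and a subspace $\mathcal R'\supset\mathcal R$ of dimension $\dim\mathcal R+1$, with the following properties.

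i) The point $x^*$ is A-stationary, but it is neither B-stationary nor a local minimizer.

ii) Let the integrands have expectations $\bar f,\bar G,\bar H$ and satisfy Assumption 3.1 a). If $a(x^*,\xi)$ lies almost surely in $\mathcal R'$, but not almost surely in $\mathcal R$, then $x^*$ is persistent.

Such integrands exist and can be chosen to satisfy Assumption 3.1 b). If the dependencies form a line, then $\mathcal R'$ is the whole space.

*Proof.* We use the objects of Lemma 4.1 and put $\mathcal R'=\mathcal R+\mathbb R(0,b)$. Since $\mu^+\cdot b=1$, we have $(0,b)\notin\mathcal R$.

Let $\sigma\subset I$ contain exactly one index of each pair. By A-type SMPCC-NNAMCQ, the branch system

$$e=0,\qquad g_\sigma\ge0,\qquad g_{I\setminus\sigma}=0$$

satisfies the Mangasarian–Fromovitz condition at $0$. Robinson's theorem [8] then gives an error bound. Near $0$, the distance to the solution set is at most a constant times the residual, uniformly over all $C^1$-small perturbations of the system.

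*Step 1: the objective.* Since $S_H$ is spanning, minus its indicator vector lies in $\mathbb R_+^{S_H}+V$. So some $d\in V$ is positive on $S_H$ and zero elsewhere. Since $S_G$ is spanning, there are $y^\pm\in\mathbb R_+^{S_G}$ with $y^\pm\mp b\in V$. Choose $c\in\mathbb R^I$ and constants $\rho,\rho'$ in the following order.

1. Put $c_j=1$ on $\tau$. Put $c_j=-\kappa$ on the $H$-indices of $m^\pm$, with $\kappa>0$ so large that $c\cdot d<0$.
2. If $m^+=m^-$, put $\rho=0$. Otherwise use Lemma 4.1 iii) to choose $\rho\ge0$ with $c_j-\rho\mu_j^\pm\ge0$ at the $H$-index of $m^\mp$.
3. On the $G$-indices of $m^\pm$, choose $c_j>\rho\max(|\mu_j^+|,|\mu_j^-|)$.
4. The numbers $c\cdot y^\pm$ are now fixed. Choose $\rho'\ge\rho$ with $\rho'\ge c\cdot y^\pm+1$.
5. On all remaining indices, choose $c_j>\rho'\max(|\mu_j^+|,|\mu_j^-|)$.

By Lemma 4.1 ii) and iii), for either sign,

$$c-\rho\mu^\pm\ge0\ \text{ off the $H$-index of }m^\pm,\qquad c-\rho'\mu^\pm\ge0\ \text{ off the pair }m^\pm. \tag{4.1}$$

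Complete $\mu^\pm$ to dependencies $(\nu^\pm,\mu^\pm)$. Near $0$ we have $|(\nu^\pm,\mu^\pm)\cdot a(x)|\le C|x|^2$ for some $C$. Define

$$\bar f(x)=c\cdot g(x)+\Lambda|x|^2,$$

where $\Lambda\ge\rho'C+2$ is large enough that $\nabla^2\bar f(0)\succ0$.

The vector $c$ is an A-type multiplier. Since $d\in K\cap V$ and $c\cdot d<0$, the origin is not B-stationary. Apply the error bound on a branch containing $S_H$. It gives feasible points $x=O(t)$ with $g(x)=td+O(t^2)$ for small $t>0$. So the origin is not a local minimizer. This proves i).

*Step 2: a feasible point of the SAA problem.* Let $a_N=(e_N,g_N)$ be the sampled active constraints. By hypothesis,

$$a_N(0)=Da(0)h_N+\eta_N(0,b),$$

where $h_N$ and $\eta_N$ are sample means of centred square integrable variables, and the variable behind $\eta_N$ has positive variance. Put

$$t=|\eta_N|,\qquad r=\|\Delta_N\|_{C^1}+|h_N|+t.$$

By the central limit theorem, $r\to0$ and $r^2/t\to0$ in probability. From now on, $\pm$ denotes the sign of $\eta_N$.

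Fix a small closed ball $B$ about $0$, on which the inactive constraints are positive. Let $D_N$ be the compact set of SAA feasible points in $B$ at which the $H$-constraint of $m^\pm$ vanishes. Up to an additive constant, the SAA objective is

$$F(x)=f_N(x)-f_N(0)+c\cdot g_N(0)=c\cdot g_N(x)+\Lambda|x|^2+O(r|x|).$$

Choose $h^\pm$ with $Da(0)h^\pm=(0,y^\pm\mp b)$. Then

$$a_N(-h_N+th^\pm)=t(0,y^\pm)+O(r^2).$$

For small $r$, the error bound on a branch containing $S_G$ gives a point of $D_N$ within $O(r^2)$ of $-h_N+th^\pm$. Hence

$$\min_{D_N}F\le t\,c\cdot y^\pm+O(r^2). \tag{4.2}$$

*Step 3: a minimizer over $D_N$ is a local minimizer.* For $x\in D_N$ we have $e_N(x)=0$, and therefore

$$\mu^\pm\cdot g_N(x)=(\nu^\pm,\mu^\pm)\cdot a_N(x)\ge t-C|x|^2-O(r|x|).$$

The first inequality in (4.1) gives $c\cdot g_N(x)\ge\rho\,\mu^\pm\cdot g_N(x)$. Consequently,

$$F(x)\ge\rho t+|x|^2-O(r^2).$$

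By (4.2), a minimizer $x^N$ over $D_N$ satisfies $|x^N|^2=O(r)$. So it tends to $0$ in probability, and it is interior to $B$ when $r$ is small.

Suppose that the $G$-constraint of $m^\pm$ also vanishes at $x^N$. The second inequality in (4.1) then gives, in the same way,

$$F(x^N)\ge\rho't-O(r^2)\ge t\,c\cdot y^\pm+t-O(r^2).$$

This contradicts (4.2) when $r^2/t$ is small. So, with probability tending to one, that $G$-constraint is positive at $x^N$. By complementarity, all nearby feasible points then lie in $D_N$, and $x^N$ is a local minimizer of the SAA problem. This proves ii).

Finally, let $(\eta,\zeta)$ be a standard normal vector. Add $\eta b$ to the biactive constraints and $\zeta\cdot x$ to $\bar f$. These integrands satisfy the hypotheses of ii) and all of Assumption 3.1. ∎

**Corollary 4.1.** Let $\bar G,\bar H$ be affine, and let A-type SMPCC-NNAMCQ hold at a feasible point $x^*$. Consider all problems (1.1) with these constraint expectations that satisfy Assumption 3.1 and $\nabla^2\bar f(x^*)\succ0$. The following are equivalent.

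i) SMPCC-LICQ holds at $x^*$.

ii) In every such problem, $x^*$ is persistent only if it is a local minimizer.

iii) In every such problem, $x^*$ is persistent only if it is B-stationary.

*Proof.* Here $\nabla^2L=\nabla^2\bar f$, so (H1) holds, and Theorem 3.2 shows that i) implies ii). With affine constraints, local minimizers are B-stationary, so ii) implies iii). Theorem 4.1 shows that iii) implies i). ∎

## 5 Conclusion

Under SMPCC-LICQ and the hypotheses of Section 3, points with descent directions can be cluster points of SAA local minimizers, but almost surely they are not limits. In this sense SAA is consistent for strong stationarity, and under (H1) for local optimality itself. It need not be efficient. In Example 2.3, the expected number of independent large-sample replications needed to expose a spurious point grows exponentially with the number of biactive constraints.

When A-type SMPCC-NNAMCQ holds and SMPCC-LICQ fails, the weaker stationarity concepts are indispensable. For every such constraint system there is a problem in which SAA local minimizers converge in probability to an A-stationary point with a descent direction. For affine constraints the cause is the sampling of the constraints, since Theorem 3.1 allows arbitrary dependencies when they are deterministic.

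One question is left open. When there are several independent dependencies, Theorem 4.1 confines the noise in the constraint values to a subspace. We do not know whether the objective can always be chosen so that this restriction is unnecessary.
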